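# Computational Complexity of Stochastic Recursive Optimal Control Problems with General Delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the worst-case cost of computing, within $\varepsilon$, the value of a scalar stochastic recursive optimal control problem with bounded Lipschitz data. The horizon $T$ is fixed, and the delay is given by a fixed, efficiently computable measure. Let $D(\varepsilon)$ count the Hankel singular values of this measure above $\varepsilon$. We prove that time $\varepsilon^{-C(1+D(\varepsilon^C))}$ suffices. If $D$ is unbounded and the exponential time hypothesis holds, then time $O(\varepsilon^{-cD(\varepsilon^c)})$ does not. Under that hypothesis, a polynomial algorithm therefore exists if and only if the measure has an exponential-polynomial density on $(0,T)$. For the mixed delay, with a horizon longer than the delay and $1/\varepsilon$ written in unary, the problem is PSPACE-complete. This hardness persists when the state is a Brownian motion with slightly controlled volatility and only one of the two delay terms is present.

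**Keywords:** Stochastic recursive optimal control, mixed delay, dynamic programming principle, Hankel singular values, curse of dimensionality

**Mathematics Subject Classification:** 93E20, 60H10, 34K50, 68Q17

## 1. Introduction

Many controlled systems respond to their history as well as to their present state, and are modelled by stochastic differential equations with delay [16]. A much studied case is the mixed delay, where the coefficients contain
$$X_1(t)=\int_{-\delta}^0e^{\lambda r}X(t+r)\,dr,\qquad X_2(t)=X(t-\delta).\tag{1.1}$$
The dynamic programming principle remains valid for such systems, also when the cost is defined recursively by a backward stochastic differential equation (BSDE); see Chen and Wu [3]. Its state variable, however, is a whole path segment.

One response is to look for an exact reduction to finite dimension. Larssen and Risebro [14] and Bauer and Rieder [1] found conditions on the coefficients which permit this, and Shi, Xu and Zhang [21] treated recursive costs. Meng and Shi [15] studied the adjoint processes and a verification theorem in the viscosity framework, assuming that the value function depends only on $(t,x,x_1)$. Federico and Tankov [6] placed conditions on the delay kernel instead. They obtained exact Markovian representations for exponential-polynomial kernels and approximate ones for other kernels.

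A second response is numerical. Fischer and Reiss [8] and Fischer and Nappo [7] analysed discretizations, whose dimension grows with the accuracy. Han and Hu [11] used recurrent neural networks.

These works leave open whether the high dimension belongs to the problem or only to the method. The maximum principle, for instance, involves no function on path space and might conceivably lead to a fast algorithm. The classical lower bounds of Chow and Tsitsiklis [4] cannot settle this, because they count evaluations of the data. Here the data have a fixed number of variables, so polynomially many evaluations determine the value within $\varepsilon$.

In this paper we answer the question for scalar systems with bounded Lipschitz data and any efficiently computable delay measure. We define an effective dimension $D(\varepsilon)$ from the Hankel singular values of the measure and prove three results.

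1. The value can be computed in time $\varepsilon^{-C(1+D(\varepsilon^C))}$ (Theorem 4.1). The diffusion may be controlled and degenerate, and the generator need not be convex.
2. If $D$ is unbounded and the exponential time hypothesis holds, no algorithm has worst-case time $O(\varepsilon^{-cD(\varepsilon^c)})$ (Theorem 4.2). Under that hypothesis, the exponential-polynomial kernels are thus the only ones with a polynomial algorithm. The hard examples have degenerate noise.
3. For the mixed delay with $T>\delta$, the problem is PSPACE-complete. It is hard even for a fixed uniformly nondegenerate state equation, and even if only $X_1$ or only $X_2$ occurs (Theorem 5.1).

Several tools are borrowed. Hankel singular values are classical in linear model reduction [9]. Lemma 2.2 adapts the mollification argument of Krylov [13]. Grouping Boolean variables into blocks comes from parameterized complexity [2], and testing one random constraint is the usual device of probabilistic proof checking. Section 5 uses Shamir's theorem [20] and Rosenberg's quadratic penalty [19]. PSPACE-hardness of discrete control under partial observation is due to Papadimitriou and Tsitsiklis [17]; our systems are fully observed.

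Section 2 collects preliminary results. Section 3 formulates the problem and defines $D$. Section 4 proves the upper and lower bounds, and Section 5 treats the mixed delay with nondegenerate noise. Section 6 contains concluding remarks.

## 2. Preliminary Results

Fix a rational $T>0$ and let $U=[-1,1]$. Let $W$ be a scalar Brownian motion with augmented filtration $\{\mathcal F_t\}$. A control is a progressively measurable $U$-valued process. The positive constants $c,C$ may change from line to line. "$L$-Lipschitz" refers to each scalar variable separately.

The following linearization formula is classical [5].

**Lemma 2.1.** *Let $f$ be a bounded adapted generator, $L$-Lipschitz in $(y,z)$. Let $Y,Y'$ be square integrable solutions of the BSDEs on $[0,t]$ with generators $f$ and $f+e(\cdot)$, where $e$ is adapted and $\int_0^t|e|\,dr\in L^2$. Then*
$$Y'(0)-Y(0)=\mathbb E\Big[\mathcal E(t)\big(Y'(t)-Y(t)\big)+\int_0^t\mathcal E(r)e(r)\,dr\Big],$$
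*where $\mathcal E(0)=1$ and $d\mathcal E=\mathcal E(a\,dr+a'dW)$ with $|a|,|a'|\le L$. The corresponding conditional formula holds at later times.*

This gives comparison, stability in $L^2$, and stability in the supremum norm with factor $e^{Lt}$.

Next consider a problem without delay:
$$dX=b(u)\,dr+\sigma(u)\,dW,\quad X(0)=x,\qquad -dY=f(Y,Z,u)\,dr-Z\,dW,\quad Y(t)=\psi(X(t)).$$
Assume that $b,\sigma,f,\psi$ are bounded by $L$ and $L$-Lipschitz, and put $S_t\psi(x)=\sup_uY(0)$. The dynamic programming principle [18, 3] states that $S_{t+h}=S_tS_h$.

**Lemma 2.2.** *For $0<\eta\le1/2$ there is a rational grid $\Xi\subset[-\eta^{-C},\eta^{-C}]$ with at most $\eta^{-C}$ points, depending only on $\eta,L,T$, with the following property. Given $t\le T$, access to $b,\sigma,f$, and the values of $\psi$ on $\Xi$ with error at most $e_0$, one can compute $S_t\psi(0)$ within $e^{Lt}e_0+\eta$ in time $\eta^{-C}$.*

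*Proof.* *Step 1. A monotone scheme.* Write
$$\psi_\pm=\psi\big(x+b(u)h\pm\sigma(u)\sqrt h\big),\qquad m=\frac{\psi_++\psi_-}2,\qquad z=\frac{\psi_+-\psi_-}{2\sqrt h}.$$
Set $T_h^u\psi(x)=m+hf(m,z,u)$ and $T_h=\sup_uT_h^u$. For small $h$, both $S_h$ and $T_h$ are monotone, commute with translations, and are $e^{Lh}$-Lipschitz in the supremum norm. Their iterates on $\psi$, up to time $T$, are therefore uniformly bounded and Lipschitz.

Suppose that $|\psi^{(j)}|\le C\theta^{1-j}$ for $j=1,2,3$, where $\theta\le1$. Put
$$\mathcal H(x,u)=\tfrac12\sigma^2\psi''+b\psi'+f(\psi,\sigma\psi',u).$$
This function is bounded by $C\theta^{-1}$ and is $C\theta^{-2}$-Lipschitz in $x$. Both $S_h\psi$ and $T_h\psi$ equal
$$\psi+h\sup_u\mathcal H+O(h^{3/2}\theta^{-2}).\tag{2.1}$$
For $T_h$ this is Taylor's formula. For $S_h$, apply Lemma 2.1 to $Y'=\psi(X)$ and $e=-\mathcal H(X,u)$, and use $\|\mathcal E(r)-1\|_2+\|X(r)-x\|_2\le C\sqrt h$.

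*Step 2. Exponential mollification.* Let $\varrho$ be a smooth probability density supported in $[-1,1]$. For $C$-Lipschitz $\psi$ put
$$R\psi(x)=-\theta\log\int\varrho(a)e^{-\psi(x-\theta a)/\theta}\,da.$$
The exponential varies by a bounded factor on the support of $\varrho$. Hence $|R\psi-\psi|\le C\theta$ and $|(R\psi)^{(j)}|\le C\theta^{1-j}$ for $j=1,2,3$. We claim that
$$PR\psi\le RP\psi+C(\theta h+h^{3/2}\theta^{-2}),\qquad P\in\{S_h,T_h\}.\tag{2.2}$$

For $P=S_h$, fix a control and let $(Y^a,Z^a)$ have terminal value $\psi(X(h)-\theta a)$. Then $|Y^a-Y^{a'}|\le C\theta$. Let $\langle\cdot\rangle$ and $\operatorname{Var}$ refer to the probability in $a$ proportional to $\varrho(a)e^{-Y^a/\theta}$. By Itô's formula, $\tilde Y=-\theta\log\int\varrho\,e^{-Y^a/\theta}da$ solves a BSDE with martingale integrand $\langle Z^a\rangle$ and generator
$$\langle f(Y^a,Z^a,u)\rangle+\frac{\operatorname{Var}Z^a}{2\theta}\ \ge\ f(\tilde Y,\langle Z^a\rangle,u)-C\theta.\tag{2.3}$$
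Here we used $L\sqrt v\le v/(2\theta)+L^2\theta/2$. Since $\tilde Y(h)=R\psi(X(h))$ and $\tilde Y(0)\le RS_h\psi(x)$, comparison gives (2.2).

For $P=T_h$, fix $u$ and let $m_a,z_a$ be the values of $m,z$ at $x-\theta a$. Note that $|z_a|\le C$. Put
$$\Phi(s)=-\theta\log\int\varrho(a)e^{-(m_a+sz_a)/\theta}da,$$
and now take averages with weight $\varrho e^{-m_a/\theta}$. We have $(R\psi)_\pm=\Phi(\pm\sqrt h)$, $\Phi'(0)=\langle z_a\rangle$, $\Phi''(0)=-\theta^{-1}\operatorname{Var}z_a$ and $|\Phi'''|\le C\theta^{-2}$. Up to $O(h^{3/2}\theta^{-2})$,
$$T_h^uR\psi=\Phi(0)-\frac h{2\theta}\operatorname{Var}z_a+hf(\Phi(0),\langle z_a\rangle,u),\qquad RT_h^u\psi=\Phi(0)+h\langle f(m_a,z_a,u)\rangle.$$
The inequality in (2.3) again gives (2.2).

*Step 3. Conclusion.* Let $h=t/n$, and let $(P,Q)$ be $(S_h,T_h)$ in either order. By (2.1) and (2.2),
$$QRP^j\psi\le RP^{j+1}\psi+C(\theta h+h^{3/2}\theta^{-2}).$$
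Iteration gives $Q^n\psi\le P^n\psi+C(\theta+h^{1/2}\theta^{-2})$. Taking $\theta=h^{1/6}$, we obtain $|S_t\psi-(T_h)^n\psi|\le Ch^{1/6}$.

Choose $n=\lceil C\eta^{-6}\rceil$, and round states, controls and values to mesh $c\eta/n$. The rounded scheme differs from $T_h$ by $O(c\eta/n)$ on the exact iterates, and it propagates earlier errors with factor $e^{Lh}$. Only $|x|\le Cn$ is visited. This proves the lemma. ∎

We also need two notions from complexity theory. The first is the exponential time hypothesis [12].

**(ETH)** There is $c_0>0$ such that satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{c_0n})$.

The second is Shamir's theorem [20], in its public-coin form. PSPACE is the class of languages decidable with polynomial memory.

**Lemma 2.3.** *Let $\mathscr L\in\mathrm{PSPACE}$. From a word $w$ one can construct in polynomial time a Boolean circuit $\mathcal C(p_1,r_1,\dots,p_l,r_l)$ with the following property. Let the $r_j$ be independent fair bits, and let a player choose each bit $p_j$ after seeing $r_1,\dots,r_{j-1}$. The maximal probability that $\mathcal C=1$ is $1$ if $w\in\mathscr L$, and at most $1/3$ otherwise.*

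## 3. Problem Statement and the Effective Dimension

Fix a rational $\delta>0$ and a finite $\mathbb R^d$-valued measure $\mu$ on $[0,\delta]$, with total variation $|\mu|$. For a scalar path $x$ write
$$x_\mu(t)=\int_{[0,\delta]}x(t-r)\,\mu(dr).$$
The mixed delay (1.1) corresponds to $\mu=(e^{-\lambda r}dr,\ \text{unit mass at }\delta)$; we take $\lambda$ rational. Consider on $[0,T]$ the system
$$\begin{cases}dX=b(t,X,X_\mu,u)\,dt+\sigma(t,X,X_\mu,u)\,dW,\\ -dY=f(t,X,X_\mu,Y,Z,u)\,dt-Z\,dW,\\ X=\varphi\ \text{ on }[-\delta,0],\qquad Y(T)=\phi(X(T),X_\mu(T)).\end{cases}\tag{3.1}$$
As in [15], the cost is $J(u)=-Y(0)$ and the value is $V=\inf_uJ(u)$. We make the following assumptions.

**(H1)** The data $b,\sigma,f,\phi,\varphi$ are bounded by $L$ and $L$-Lipschitz, where $L\ge2$ is fixed.

**(H2)** On bounded intervals, the function $t\mapsto\int(t-r)^+\mu(dr)$ can be computed within $\eta$ in time polynomial in $1/\eta$.

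By piecewise linear interpolation, (H2) allows us to integrate Lipschitz functions against $\mu$ at polynomial cost. It holds for the mixed delay.

**Problem (P).** Given $\varepsilon\in\{1/2,1/3,\dots\}$ and data satisfying (H1), compute $V$ within $\varepsilon$.

An algorithm is a deterministic Turing machine which may ask for values of the data at rational points, to any number of digits. Its running time is the worst case over the data, as a function of $\varepsilon$. The objects $T,\mu,L$ are fixed, and constants may depend on them.

Put $G(t)=\mu([0,t])$. For $0<s<T$ define the Hankel operator $\Gamma_s:L^2(0,s)\to L^2(s,T;\mathbb R^d)$ by
$$(\Gamma_sv)(t)=\int_0^sG(t-r)v(r)\,dr.$$
If $x$ vanishes up to time $0$, has derivative $v$ on $[0,s]$ and is constant afterwards, Fubini's theorem gives
$$x_\mu=\Gamma_sv\quad\text{on }[s,T].\tag{3.2}$$

**Definition 3.1.** The *effective dimension* $D(\varepsilon)$ is the maximum over $s\in(0,T)$ of the number of singular values of $\Gamma_s$ greater than $\varepsilon$.

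The function $D$ is nonincreasing. The Hilbert–Schmidt bound gives $D(\varepsilon)\le C\varepsilon^{-2}$.

An exponential polynomial is a finite linear combination of functions $r^je^{zr}$ with $z\in\mathbb C$. Part (i) below is a version of Kronecker's theorem.

**Proposition 3.1.**

*(i) $D$ is bounded if and only if the restriction of $\mu$ to $(0,T)$ has an exponential-polynomial density. Here $\mu$ is extended by zero beyond $\delta$.*

*(ii) If $\delta\ge T$ and $\mu(dr)=(1+r)^{-2}dr$, then $D(\varepsilon)\asymp\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*(iii) If $T>\delta$ and $\mu$ is the mixed delay or either of its components, then $D(\varepsilon)\ge c\varepsilon^{-1/2}$ for small $\varepsilon$.*

*Proof.* (i) If $D$ is bounded, the space $\Gamma_{T/2}C_c^\infty(0,T/2)$ is finite dimensional. It is invariant under differentiation, since $(\Gamma_{T/2}v)'=\Gamma_{T/2}v'$. Some nonzero polynomial $p(d/dt)$ therefore annihilates it. Hence the distribution $p(d/dt)G$ vanishes on $(t-T/2,t)$ for every $t\in(T/2,T)$, and so on $(0,T)$. Thus $G$ and $\mu=G'$ are exponential polynomials there. Conversely, the translates of an exponential polynomial span a finite dimensional space, which bounds the ranks of all $\Gamma_s$.

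(ii) Here $G(t)=1-(1+t)^{-1}$. Polynomials of degree $m$ approximate $G$ on $[0,T]$ within $Ce^{-cm}$. This gives the upper bound.

For the lower bound, take $m$ equally spaced points $r_j$ in $(0,T/2)$ and $t_i$ in $(T/2,T)$. Products of distances from one node to the others in its group are at least $c^m$. Cauchy's formula therefore bounds the inverse of the matrix $((1+t_i-r_j)^{-1})$ by $C^m$. Compress $\Gamma_{T/2}$ to normalized indicators of intervals of length $w$ at these nodes. Up to rank one, the result is $-w$ times that matrix, with entrywise error $O(w^2)$. Taking $w=C_1^{-m}$ with $C_1$ large gives $m-1$ singular values above $C_2^{-m}$.

(iii) Let $z$ range over the span of $m$ disjoint translates of a smooth bump of width $c/m$ in $(0,\delta\wedge(T-\delta))$. For the pointwise delay, the path $x=z$ gives $x_\mu(\delta+t)=z(t)$. For the distributed delay, the path $x(r)=e^{-\lambda r}z'(r)$ gives $x_\mu(\delta+t)=-e^{-\lambda(\delta+t)}z(t)$. In both cases $\|x'\|_2\le Cm^2\|\Gamma_\delta x'\|_2$ on a space of dimension $m$. ∎

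For the lower bounds we fix an integer $k\ge1$. The $C^k$ norm is the largest supremum of a partial derivative of order at most $k$. The *bump on an interval* is the rescaled copy, with integral one, of a fixed nonnegative function supported in $[0,1]$. All bumps and cutoffs are $C^{k+1}$ piecewise polynomials with rational coefficients. Consequently, the data constructed below can be evaluated in time polynomial in the size of the construction and the number of digits.

## 4. Connection between the Effective Dimension and the Complexity

We begin with the upper bound.

**Theorem 4.1.** *Let (H1) and (H2) hold. Problem (P) can be solved in time*
$$\varepsilon^{-C(1+D(\varepsilon^C))}.$$
*It can also be solved, by a second algorithm, with memory $\varepsilon^{-C}$.*

*Proof.* Subtracting $\varphi(\cdot\wedge0)$ from $X$ shifts the arguments of the data by computable Lipschitz functions of time. After enlarging $L$, we may thus assume $\varphi=0$.

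*Step 1. Freezing the coefficients.* Let $\Delta=T/n$ and $t_i=i\Delta$. Define $(\bar X,\bar Y)$ by replacing the arguments $(t,X,X_\mu)$ in (3.1), for $t\in[t_i,t_{i+1})$, by $(t_i,\bar X(t_i),\hat X_\mu(t_i))$. Here $\hat X$ interpolates $\bar X$ linearly between the grid points. Make the same replacement in $\phi$ at $t_n=T$.

Since $b$ and $\sigma$ are bounded, Minkowski's inequality gives
$$\|X_\mu(t)-\hat X_\mu(t_i)\|_2\le C\Big(\sqrt\Delta+\sup_{r\le t}\|X(r)-\bar X(r)\|_2\Big).$$
Gronwall's inequality and Lemma 2.1 yield $|Y(0)-\bar Y(0)|\le C\sqrt\Delta$, uniformly in the control. We take $n=\lceil C\varepsilon^{-2}\rceil$.

*Step 2. A distance between histories.* For $\xi\in\mathbb R^i$, let $x^\xi$ be the piecewise linear path which starts at zero, has successive increments $\xi$, and is constant after $t_i$. Define
$$d_i(\xi,\xi')=|x^\xi(t_i)-x^{\xi'}(t_i)|+\max_{i\le l\le n}|x^\xi_\mu(t_l)-x^{\xi'}_\mu(t_l)|.$$
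Let $w_i(\xi)$ be the supremum of $\bar Y(t_i)$ for the frozen system started at $t_i$ with history $\xi$.

Run this system from $\xi$ and from $\xi'$ with the same control. Let $e(t)$ be the difference of the two displacements $\bar X(t)-\bar X(t_i)$. Since $x\mapsto x_\mu$ is linear, the frozen arguments at $t_l$ differ by at most $d_i(\xi,\xi')+C\max_{i\le j\le l}|e(t_j)|$. The inequalities of Doob and Gronwall, with Lemma 2.1, show that the two costs differ by at most $Cd_i(\xi,\xi')$. Thus, with $C$ independent of $n$,
$$|w_i|\le C,\qquad |w_i(\xi)-w_i(\xi')|\le Cd_i(\xi,\xi').\tag{4.1}$$
In particular, $w_{i+1}(\xi,\cdot)$ is $C$-Lipschitz.

The dynamic programming principle reads
$$w_i(\xi)=S_\Delta\big[w_{i+1}(\xi,\cdot)\big](0),\tag{4.2}$$
where $S$ has the coefficients frozen at $(t_i,x^\xi(t_i),x^\xi_\mu(t_i))$. As usual, one inequality follows by conditioning at $t_{i+1}$ and comparison. The other follows by pasting nearly optimal controls over a fine partition of the last increment, which the uniform Lipschitz estimate permits.

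*Step 3. The algorithm.* Take $\eta=c\varepsilon/n$, and let $\Xi$ be the grid of Lemma 2.2. We construct sets $\mathcal N_i\subset\Xi^i$, starting from the empty history. Given $\mathcal N_i$, scan $\mathcal N_i\times\Xi$ and compute the distances $d_{i+1}$ within $\eta$. Keep a history if its computed distance from every history already kept exceeds $2\eta$. The resulting set $\mathcal N_{i+1}$ is $\eta$-separated, and every scanned history has a representative in it within distance $3\eta$.

Now evaluate (4.2) backwards on these sets by Lemma 2.2, replacing each successor by its representative. By (4.1), the errors satisfy
$$e_n\le\eta,\qquad e_i\le e^{C\Delta}(e_{i+1}+C\eta)+\eta.$$
Hence $e_0\le Cn\eta$, and we obtain $-V$ within $\varepsilon$. The running time is polynomial in $1/\varepsilon$ and $\max_i|\mathcal N_i|$.

*Step 4. Counting the histories.* Let $0<i<n$, and let $v^\xi$ be the derivative of $x^\xi$. For $\xi\in\mathcal N_i$ we have $|v^\xi|\le\varepsilon^{-C}$. By (3.2), $\Gamma_{t_i}v^\xi=x^\xi_\mu$, and this function is $\varepsilon^{-C}$-Lipschitz on an interval of length at least $\Delta$. Separation in $d_i$ therefore implies that the vectors
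$$\big(x^\xi(t_i),\Gamma_{t_i}v^\xi\big)\in\mathbb R\times L^2(t_i,T;\mathbb R^d)$$
are $\varepsilon^{C_1}$-separated for some $C_1$. We may assume that their norms, and the norms $\|v^\xi\|_2$, are at most $\varepsilon^{-C_1}$.

Project the second component onto the singular directions of $\Gamma_{t_i}$ with singular value above $\varepsilon^{2C_1+2}$. Each vector moves by at most $\varepsilon^{C_1}/4$. The projections lie in a space of dimension at most $1+D(\varepsilon^{2C_1+2})$, so a volume comparison gives
$$|\mathcal N_i|\le\varepsilon^{-C(1+D(\varepsilon^C))}.$$
Since $|\mathcal N_n|\le|\mathcal N_{n-1}||\Xi|$, the time bound follows.

For the memory bound, evaluate (4.2) depth first on the full tree of histories. There are $n$ levels, and each needs polynomial storage. ∎

For the lower bound we need coordinates of the past which the control can set freely and which can be read later through the delay.

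**Lemma 4.1.** *Let (H2) hold. There are a constant $A$ and a procedure which, given $m$ and a sufficiently large integer $N$, runs in time polynomial in $N+m$ and behaves as follows. Put $\tau=TN^{-3}$.*

*(i) It succeeds if $m\le D(1/N)$, and it fails if $m>dN^3$.*

*(ii) When it succeeds, it returns $s\in\tau\mathbb N$ with $s+4\tau<T$, and functions $\beta_1,\dots,\beta_m:[0,T]\to\mathbb R^d$. These vanish on $[0,s+4\tau]$ and have $C^k$ norms at most $N^A$. Every $a\in[0,N]^m$ can be written as*
$$a_j=\int_s^T\beta_j\cdot\Gamma_sv\,dt\quad(1\le j\le m)\qquad\text{with }|v|\le N^A.\tag{4.3}$$

*Proof.* Since $G$ has bounded variation, $\Gamma_sv$ is bounded and $\frac12$-Hölder, with constants $C\|v\|_2$. For a grid point $s$, let $\psi_l$ be the bumps on the grid cells in $[s+4\tau,T]$, and put
$$K_sv=\Big(\sqrt\tau\int\psi_l\,\Gamma_sv\,dt\Big)_l.$$
Identify such vectors isometrically with step functions, and extend all functions by zero. Then $\|K_s-\Gamma_{s'}\|\le C\sqrt\tau\le1/(2N)$ whenever $|s-s'|\le\tau$. So if $m\le D(1/N)$, some matrix $K_sK_s^*$ has $m$ eigenvalues above $1/(4N^2)$.

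These matrices have order at most $dN^3$. By (H2), their entries can be computed to any inverse polynomial accuracy. Diagonalize each of them approximately, with error at most $N^{-3}$ in operator norm. This takes polynomial time, for example by Jacobi's method [10]. Declare success if, for some $s$, at least $m$ diagonal entries exceed $1/(5N^2)$. This gives (i).

In case of success, the corresponding columns form a bounded rational matrix $E$ with $E^\top K_sK_s^*E\ge(8N^2)^{-1}I$. Put $\beta_j=\sqrt\tau\sum_lE_{lj}\psi_l$, where $E_{lj}\in\mathbb R^d$. Then
$$v=K_s^*E\,(E^\top K_sK_s^*E)^{-1}a$$
solves the equations in (4.3). Its supremum is polynomial in $N$, because $G$ is bounded. ∎

The main theorem of this section is the following.

**Theorem 4.2.** *Let (H2) and (ETH) hold, and suppose that $D$ is unbounded. For every $k\ge1$ there is $c>0$ such that no algorithm solves Problem (P) in time*
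$$O\big(\varepsilon^{-cD(\varepsilon^c)}\big).$$
*This remains true if the data are restricted to have $C^k$ norms at most one, with $\varphi=0$, $\sigma=\sigma(t)$, $f=f(t,x)$ and $\phi=\phi(x)$.*

*Proof.* We encode a 3-CNF formula with $n$ variables. The controller first writes an assignment into the path. The noise then selects one test, and the drift carries out this test through the delay.

Let $N=2^\nu$ be large and $m=\lceil n/\nu\rceil$, and suppose that Lemma 4.1 succeeds. Then $n\le d\nu N^3$. The choice of $\nu$ is made in Step 5.

*Step 1. Linear tests.* Divide the variables into $m$ blocks of at most $\nu$ bits. Encode block $j$ by $a_j\in\{0,\dots,N-1\}$. A test is a linear form $\ell$ on $\mathbb R^m$ together with a finite set $S\subset\mathbb Z$. We use two kinds.

- For block $j$, take $\ell(a)=N^4a_j$ and $S=N^4\{0,\dots,N-1\}$.
- For a clause whose three literals lie in blocks $j_1,j_2,j_3$, take $\ell(a)=a_{j_1}+Na_{j_2}+N^2a_{j_3}$. Let $S$ consist of the integers in $[0,N^3)$ whose base-$N$ digits satisfy the clause, each literal being read from its own digit.

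List the tests as $(\ell_q,S_q)$, $0\le q<Q$. The number $Q$ is polynomial in $N$. A satisfying assignment gives $a\in[0,N]^m$ with $\ell_q(a)\in S_q$ for all $q$. If the formula is unsatisfiable, then
$$\text{every }a\in\mathbb R^m\text{ has some }q\text{ with }\operatorname{dist}(\ell_q(a),S_q)>\tfrac12.\tag{4.4}$$
Indeed, otherwise the block tests put $a$ within $N^{-4}/2$, coordinatewise, of an encoded assignment $a^*$. For each clause test, the integer $\ell_q(a^*)$ is then at distance less than one from $S_q$. It thus belongs to $S_q$, and $a^*$ satisfies the formula.

*Step 2. The data.* Let $\chi_0(t)$ have $C^k$ norm at most one, equal $\theta_0=c\tau^k$ on $[0,s]$, and vanish after $s+\tau$. Multiplying the $\beta_j$ by a fixed power of $N$, we may require $|v|\le\theta_0$ in (4.3). Write $\ell_q(\beta(t))\in\mathbb R^d$ for the combination of the $\beta_j(t)$ with the coefficients of $\ell_q$.

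For $j=1,2,3$, let $\psi_j$ be the bump on $[s+j\tau,s+(j+1)\tau]$. Fix three further functions:

- $\chi$ equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$;
- $\vartheta$ takes values in $[0,1]$, vanishes on $[0,\frac1{10}]$ and equals one on $[\frac15,\infty)$;
- $\pi:\mathbb R^d\to\mathbb R^d$ has finite $C^k$ norm and is the identity on the ball of radius $|\mu|(T+1)$.

To the site $\rho p$, $p\in\mathbb Z$, assign the test $q(p)=\lfloor p/5\rfloor\bmod Q$. Put $\Sigma=\bigcup_p(\rho p+\eta S_{q(p)})$ and define
$$\begin{aligned}
b&=\big(\chi_0(t)+\rho\psi_2(t)\big)u+\eta\sum_{p\in\mathbb Z}\chi(x/\rho-p)\,\ell_{q(p)}(\beta(t))\cdot\pi(x_\mu),\\
\sigma&=\sigma_0\psi_1(t),\\
f&=-\gamma\,\psi_3(t)\,\vartheta\big(\operatorname{dist}(x,\rho\mathbb Z)/\eta\big),\\
\phi&=-\gamma\,\vartheta\big(\operatorname{dist}(x,\Sigma)/\eta\big).
\end{aligned}\tag{4.5}$$
The rational $\sigma_0$ is chosen so that $\zeta=\int\sigma\,dW$ has standard deviation between $5Q\rho$ and $10Q\rho$.

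We choose $\rho,\eta,\gamma$ in this order, each as a fixed negative power of $N$.

First take $\rho$ so small that $\sigma$ and $\rho\psi_2u$ have $C^k$ norms at most one, and
$$2NQ\rho\le1,\qquad 2NQ\rho\,|\mu|\max_q\|\ell_q(\beta)\|_{L^1}\le\tfrac1{10}.\tag{4.6}$$

Next take $\eta\le\rho/(8N^5)$ so small that the last term of $b$ has $C^k$ norm at most one and supremum at most $\rho/(8T)$. The terms of $b$ have disjoint time supports, so $b$ has $C^k$ norm at most one.

The points of $\rho\mathbb Z$, and those of $\Sigma$, are at least $\eta$ apart. Hence $\vartheta$ is constant near every kink of the distance functions, and $f,\phi$ are $C^k$. Finally take $\gamma$ so small that their $C^k$ norms are at most one.

*Step 3. The state under an arbitrary control.* Let $x=X(\cdot\wedge(s+\tau))$ and $a_j=\int\beta_j\cdot x_\mu\,dt$. The vector $a$ is $\mathcal F_{s+\tau}$-measurable, while $\zeta$ is independent of $\mathcal F_{s+\tau}$.

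The event $\Omega_0=\{|\zeta|\le NQ\rho\}$ has probability at least $1-2e^{-N^2/200}$. On $\Omega_0$ we have $|X-x|\le2NQ\rho$ and $|X|\le T+1$. Thus $\pi$ acts as the identity, and (4.6) gives
$$\Big|\int\ell_q(\beta)\cdot X_\mu\,dt-\ell_q(a)\Big|\le\tfrac1{10}\qquad\text{for all }q.$$

The state is constant on $[s+3\tau,s+4\tau]$. Write its value there as $\rho p+\eta e$, where $\rho p$ is a nearest site. If $|e|>1/5$, the running cost equals $\gamma$. If $|e|\le1/5$, the state stays within $\rho/4$ of this site until time $T$. On $\Omega_0$ we then have
$$X(T)=\rho p+\eta\big(\ell_{q(p)}(a)+e+e'\big),\qquad|e'|\le\tfrac1{10}.\tag{4.7}$$

*Step 4. The gap in the value.* Suppose that the formula is satisfiable. On $[0,s]$ use $u=v/\theta_0$, where $v$ encodes a satisfying assignment through (4.3). On the support of $\psi_2$ use the constant control which moves the state exactly to a nearest site. Elsewhere use $u=0$. Then $e=0$, and by (4.7) both costs vanish on $\Omega_0$. Hence
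$$V\le2\gamma e^{-N^2/200}.$$

Suppose that the formula is unsatisfiable, and take any control. Let $q$ be the first index given by (4.4); it is $\mathcal F_{s+\tau}$-measurable. There is a site $\rho p_0$ within $5Q\rho$ of $X(s+\tau)$ such that $p_0\equiv5q+2\pmod{5Q}$. With conditional probability at least $c/Q$, the noise brings the state within $\rho/2$ of this site. That event is contained in $\Omega_0$.

The control can then move the state by at most $\rho$. Therefore $|p-p_0|\le2$ and $q(p)=q$. Either the running cost is $\gamma$, or (4.7) holds with $|e+e'|\le3/10$. In the second case $X(T)$ is at distance at least $\eta/5$ from $\rho p+\eta S_q$, and at least $\rho/2$ from the rest of $\Sigma$. The terminal cost is then $\gamma$. Since both costs are nonnegative,
$$V\ge c\gamma/Q.$$

Consequently there is a fixed integer $A_1$ such that computing $V$ within $\varepsilon=N^{-A_1}$ decides the formula.

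*Step 5. Completion of the proof.* Given $n$, try $\nu=\nu_0,\nu_0+1,\dots$ until Lemma 4.1 succeeds, where $\nu_0$ is a large constant. Since $D(2^{-\nu})\to\infty$, the search stops with $\nu=o(n)$. The search and the construction thus take time $2^{o(n)}$. Since $n\le d\nu8^\nu$, we also have $\nu\to\infty$.

For large $n$ the preceding attempt failed, so
$$D(2/N)\le\frac n{\nu-1}\le\frac{2n}\nu.$$
If $c\le1/(2A_1)$, then $\varepsilon^c\ge N^{-1/2}\ge2/N$. It follows that
$$\varepsilon^{-cD(\varepsilon^c)}\le2^{2A_1cn}.$$
Answering the queries to (4.5) costs only a polynomial overhead. An algorithm as in the statement would therefore decide the formula in time $2^{Ccn+o(n)}$, with $C$ independent of $c$. For small $c$ this contradicts (ETH). ∎

Combining the two theorems with Proposition 3.1 gives the following.

**Corollary 4.1.** *Let (H1), (H2) and (ETH) hold.*

*(i) Problem (P) can be solved in time polynomial in $1/\varepsilon$ if and only if $\mu$ has an exponential-polynomial density on $(0,T)$.*

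*(ii) For $\mu(dr)=(1+r)^{-2}dr$ with $\delta\ge T$, time $\exp(C\log^2(1/\varepsilon))$ suffices and time $O(\exp(c\log^2(1/\varepsilon)))$ does not.*

*(iii) For the mixed delay, or either of its components, polynomial time suffices if $T\le\delta$. If $T>\delta$, time $\exp(\varepsilon^{-C})$ suffices and time $O(\exp(\varepsilon^{-c}))$ does not.*

*The upper bounds do not use (ETH).*

**Remark 4.1.** These statements concern all data for a given delay measure. Special coefficients may still allow a reduction, as in [14, 1, 21]. By (iii), under (ETH) no reformulation can make the general mixed delay problem with $T>\delta$ polynomially solvable.

## 5. Mixed Delay with Nondegenerate Noise

In (4.5) the noise acts only on a short interval. We now show that, for the mixed delay, permanent nondegenerate noise does not remove the difficulty. This section does not use (ETH).

We first put Lemma 2.3 in polynomial form. Consider a game with $n$ rounds. In round $i$ the player chooses $a_i\in[-1,1]$ and then observes a standard Gaussian variable $g_i$, independent of everything before. Strategies may use additional randomness.

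**Lemma 5.1.** *Let $\mathscr L\in\mathrm{PSPACE}$. From a word $w$ one can construct in polynomial time an integer $n\ge|w|$, an explicit number $v_0$, and a quadratic polynomial $\Pi(a,g)$ with rational coefficients of size $n^{O(1)}$, with the following properties. If $w\in\mathscr L$, some strategy depending only on the observed $g_i$ has $\mathbb E\Pi=v_0+1$. If $w\notin\mathscr L$, every strategy has $\mathbb E\Pi\le v_0+\frac12$.*

*Proof.* Build the circuit of Lemma 2.3 from NAND gates, padding it if necessary. Put $z_i=(1+a_i)/2$. For $j\le l$, let $z_{2j-1}$ represent $p_j$, let $r_j=1_{\{g_{2j-1}>0\}}$, and let $z_{2j}$ be the player's report of $r_j$. The remaining $z_i$ represent the gates, and $z_n$ is the output.

To a gate with inputs $x,y$ and output $z$, attach the penalty
$$xy-2(1-z)(x+y)+3(1-z),$$
replacing $x^2$ by $x$ if the inputs coincide. On bits, it is zero if the gate is correct and at least one otherwise. Define
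$$\Pi=z_n-\sum\text{penalties}+10l\sum_{j\le l}a_{2j}g_{2j-1},\qquad v_0=10l^2\sqrt{2/\pi}.$$
If $w\in\mathscr L$, a winning strategy with truthful reports gives $v_0+1$.

Let $w\notin\mathscr L$. Since $\Pi$ is affine in each $a_i$, independent random rounding to $\pm1$ preserves its expectation. We may therefore assume $a_i=\pm1$. Then $\Pi-10l\sum_j|g_{2j-1}|\le1$. Outside an event of probability at most $1/10$, all $|g_{2j-1}|$ are at least $1/(20l)$. There the last difference is positive only if all reports and gates are correct and the circuit accepts. This has probability at most $1/3$. Hence $\mathbb E\Pi-v_0\le\frac13+\frac1{10}<\frac12$. ∎

Fix a rational $\kappa\in(0,\frac12]$, which may be arbitrarily small, and fix $\iota\in\{1,2\}$. With $X_\iota$ as in (1.1), consider
$$\begin{cases}dX=\sqrt{1+\kappa u}\,dW,\qquad X=0\ \text{ on }[-\delta,0],\\ -dY=\big[f_1(t,X,X_\iota)Y+f_0(t,X,X_\iota,u)\big]dt-Z\,dW,\qquad Y(T)=0.\end{cases}\tag{5.1}$$

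**Theorem 5.1.** *Let $T>\delta$, $k\ge1$ and $\mathscr L\in\mathrm{PSPACE}$. From a word $w$ one can construct in polynomial time functions $f_0,f_1$ with $C^k$ norms at most one, a rational $\theta$, and an integer $N$ polynomially bounded in $|w|$, such that the value of (5.1) satisfies*
$$V\le\theta-\frac2N\quad\text{if }w\in\mathscr L,\qquad V\ge\theta+\frac2N\quad\text{if }w\notin\mathscr L.$$

The functions constructed below are so small that $|Y|\le1$, and truncating $y$ puts (5.1) under (H1). Together with the memory bound of Theorem 4.1, this is the sense in which Problem (P) with mixed delay and $T>\delta$ is PSPACE-complete.

*Proof.* Take $n,\Pi,v_0$ from Lemma 5.1; by padding, $n$ is as large as we wish. We choose $R$, $1/h$, $1/\alpha$ and $1/\gamma$ successively, each as a fixed power of $n$. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in the control.

*Step 1. Writing the moves into the quadratic variation.* Use $K=n(R+1)$ time steps of length $h$, starting at zero. Round $i$ consists of an interval $I_i$ of $R$ steps, followed by one further step. Put $I=\bigcup_iI_i$. Until Step 5, we consider only controls which vanish outside $I$.

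Let $\Delta_j=(X(jh)-X((j-1)h))/\sqrt h$. Let $g_i$ be the value of $\Delta_j$ on the last step of round $i$, and put
$$a_i=\frac1{Rh}\int_{I_i}u\,dt,\qquad\hat a_i=\frac1{\kappa R}\sum_{\text{steps }j\text{ in }I_i}(\Delta_j^2-1).$$
Then $(a_i,g_i)$ is a play of the game. The variables $\Delta_j^2-h^{-1}\int_{(j-1)h}^{jh}(1+\kappa u)\,dt$ are martingale differences with bounded variance. Hence $\|\hat a_i-a_i\|_2\le CR^{-1/2}$. For a sufficiently large power $R$,
$$\mathbb E\Pi(\hat a,g)=\mathbb E\Pi(a,g)+o(1).\tag{5.2}$$

Let $I'$ be obtained from $I$ by deleting the first and last step of each $I_i$. Playing the strategy of Lemma 5.1 as a piecewise constant control on $I'$ multiplies each move by $1-2/R$. This changes its expected payoff by $o(1)$.

Set $B_0=1$ and $B_j=X(jh)/\sqrt h$ for $1\le j\le K$. In multi-index notation,
$$\Pi(\hat a,g)=P(B)=\sum_{|\mathbf m|=4}P_{\mathbf m}B^{\mathbf m}.$$
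The coefficients, and all fixed moments of the $B_j$, have polynomial bounds independent of $h$.

*Step 2. Two functionals of the path.* Let $h$ be so small that $t_*=(K+2)h<\min(\delta/2,T-\delta)$. Define
$$\Theta(t)=X(t)\quad\text{if }\iota=2,\qquad\Theta(t)=e^{\lambda t}X_1(t)=\int_{t-\delta}^te^{\lambda r}X(r)\,dr\quad\text{if }\iota=1.$$
For $0\le j\le K+1$, let $\psi_j$ be the bump on $[\delta+jh,\delta+jh+h^2]$. Put
$$H=20K^4,\qquad\omega_j=H+jH^2+j^2H^3+j^3H^4+j^4H^5\quad(0\le j\le K).$$
With $\xi_0=1$ and $\xi_j(t)=X_2(t)/\sqrt h$ for $j\ge1$, define
$$\mathcal L=2\sum_{j=0}^K\int\psi_j\xi_j\cos(\omega_j\Theta)\,dt,\qquad\mathcal R=\sum_{|\mathbf m|=4}\mathbf m!\,P_{\mathbf m}\int\psi_{K+1}\cos\big((\mathbf m\cdot\omega)\Theta\big)\,dt.$$

Both are time integrals of functions of $(t,X,X_\iota)$. Only $\mathcal L$ with $\iota=1$ needs an argument. In that case $\Theta'=e^{\lambda t}(X-e^{-\lambda\delta}X_2)$, and integration by parts gives
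$$\int\psi_jX_2\cos(\omega_j\Theta)\,dt=e^{\lambda\delta}\int\Big[\psi_jX\cos(\omega_j\Theta)+(\psi_je^{-\lambda t})'\,\frac{\sin(\omega_j\Theta)}{\omega_j}\Big]dt.$$
The right side does not contain $X_2$.

*Step 3. Their mixed moments.* We claim that, for a sufficiently small power $h$,
$$\mathbb E[\mathcal L^p\mathcal R]=O(e^{-n})\quad(0\le p\le3),\qquad\tfrac1{24}\mathbb E[\mathcal L^4\mathcal R]=\mathbb EP(B)+o(1).\tag{5.3}$$

The control vanishes after $t_*$. On $[\delta,\delta+t_*]$ we can therefore write $\Theta=\zeta+\Theta_0$, where $\zeta$ is a centred Gaussian variable of variance at least $c$, independent of $(\Theta_0,X|_{[0,t_*]})$. For $\iota=2$, take $\zeta=W(\delta)-W(t_*)$. For $\iota=1$, take $\zeta=\int_{t_*}^\delta e^{\lambda r}W^\circ(r)\,dr$, where $W^\circ$ is the Brownian bridge part of $W$ on $[t_*,\delta]$.

Expand the cosines in the definitions of $\mathcal L$ and $\mathcal R$ into exponentials. Each term of $\mathcal L^p\mathcal R$, $p\le4$, depends on $\zeta$ only through $e^{\mathrm iS\zeta}$, where
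$$S=\pm\omega_{j_1}\pm\dots\pm\omega_{j_p}\pm\mathbf m\cdot\omega=\sum_{i=0}^4S_iH^{i+1}.$$
Here $S_i$ is the signed sum of the $i$th powers of the indices, so $|S_i|\le8K^4<H/2$.

If $S\ne0$, then $|S|\ge H$ and $|\mathbb Ee^{\mathrm iS\zeta}|\le e^{-cH^2}$. All such terms together contribute $O(e^{-n})$.

If $S=0$, all the $S_i$ vanish. The equation $S_0=0$ forces $p=4$, with the first four signs opposite to the last. By Newton's identities, the remaining equations force $\{j_1,\dots,j_4\}$ to be the multiset described by $\mathbf m$. There are $24/\mathbf m!$ orderings and two global signs, each with weight $\mathbf m!P_{\mathbf m}/2$.

In these terms the exponential factor differs from one by at most $C\max_j\omega_j$ times the oscillation of $\Theta$ on $[\delta,\delta+t_*]$. That oscillation is $O(\sqrt{t_*})$ in every $L^q$, $q<\infty$. Likewise $\xi_j-B_j=O(\sqrt h)$ in $L^q$ on the support of $\psi_j$. The terms with $S=0$ therefore sum to $24\,\mathbb EP(B)+O(n^C\sqrt h)$, with $C$ independent of $h$. This proves (5.3).

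*Step 4. The generator.* In the two integrands from Step 2, replace $x$ and $x_\iota$ by bounded smooth truncations which are the identity on $[-n,n]$. Call the new integrands $F_1,F_0$, and their integrals $\tilde{\mathcal L},\tilde{\mathcal R}$. These agree with $\mathcal L,\mathcal R$ outside an event of probability at most $Ce^{-cn^2}$. Let $\chi(t)\in[0,1]$ be a cutoff equal to zero on $I'$ and to one outside $I$.

Choose a power $M$ of $n$ which bounds the $C^k$ norms of $F_0$, $F_1$ and $\chi u^2$. Let it also bound $|\tilde{\mathcal L}|$, $|\tilde{\mathcal R}|$ and their Lipschitz constants for the supremum norm of the path. Define
$$\alpha=\frac1{nM^6},\qquad\gamma=\alpha^6,\qquad f_1=\alpha F_1,\qquad f_0=\gamma F_0-\alpha\chi(t)u^2.$$
The $C^k$ norms of $f_0$ and $f_1$ tend to zero. The time support of $F_0$ lies after that of $F_1$, so the linear BSDE gives, for every control,
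$$Y(0)=\gamma\,\mathbb E\big[e^{\alpha\tilde{\mathcal L}}\tilde{\mathcal R}\big]-\alpha\,\mathbb E\int_0^Te^{\int_0^tf_1dr}\chi u^2\,dt.\tag{5.4}$$

Expand $e^{\alpha\tilde{\mathcal L}}$ to fourth order. After multiplication by $\tilde{\mathcal R}$, the remainder is $O(\alpha^5M^6)=o(\alpha^4)$. Removing the truncation in the other terms causes an exponentially small error, by the Cauchy–Schwarz inequality. For controls vanishing outside $I$, (5.2) and (5.3) now give
$$\mathbb E\big[e^{\alpha\tilde{\mathcal L}}\tilde{\mathcal R}\big]=\alpha^4\big(\mathbb E\Pi(a,g)+o(1)\big).\tag{5.5}$$

*Step 5. Completion of the proof.* If $w\in\mathscr L$, play the strategy of Lemma 5.1 on $I'$. The penalty in (5.4) vanishes, and
$$-V\ge\gamma\alpha^4\big(v_0+1-o(1)\big).$$

Let $w\notin\mathscr L$, and let $u$ be any control. Put $u'=u1_I$ and $e_u=\mathbb E\int\chi u^2dt$. Doob's inequality gives $\mathbb E\sup_t|X^u-X^{u'}|^2\le Ce_u$. Apply (5.5) and Lemma 5.1 to $u'$, and then (5.4) to $u$. This yields
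$$Y^u(0)\le\gamma\alpha^4\big(v_0+\tfrac12+o(1)\big)+C\gamma M\sqrt{e_u}-\alpha e^{-T}e_u.$$
The last two terms together are at most $C\gamma^2M^2/\alpha=o(\gamma\alpha^4)$. Hence
$$-V\le\gamma\alpha^4\big(v_0+\tfrac12+o(1)\big).$$

It remains to take $N=20/(\gamma\alpha^4)$ and a rational $\theta$ within $1/N$ of $-\gamma\alpha^4(v_0+\frac34)$. ∎

A verification theorem certifies a control by supplying a lower bound for $V$. Theorem 5.1 limits how short such certificates can be.

**Corollary 5.1.** *Let $T>\delta$ and suppose that $\mathrm{NP}\ne\mathrm{PSPACE}$. For the problems of Theorem 5.1, there is no checking procedure, running in time polynomial in $N$ and the length of $\theta$, which accepts some certificate whenever $V\ge\theta+1/N$ and accepts none when $V<\theta$.*

*Proof.* By Theorem 5.1, such a procedure would put the complement of every PSPACE language in NP. Since PSPACE is closed under complement, this would give $\mathrm{NP}=\mathrm{PSPACE}$. ∎

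## 6. Concluding Remarks

For scalar systems under (H1), (H2) and (ETH), the Hankel singular values of the delay measure govern the worst-case cost of stochastic recursive optimal control. Dynamic programming on histories with distinguishable futures attains this cost, up to the constants in Theorems 4.1 and 4.2. For the mixed delay with $T>\delta$, some restriction on the coefficients, such as the finite dimensional assumption in [21, 15], is therefore needed for any polynomial method.

Two questions remain open. The constants $c$ and $C$ differ, so we have not determined the exponent of $\varepsilon$ in Corollary 4.1(iii). Also, hardness under uniformly nondegenerate noise is proved here only for the two delay terms in (1.1). We do not know whether Corollary 4.1(i) remains true when the diffusion is required to be uniformly nondegenerate.
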